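# External Isomorphism Testing: A Full Factor of B

Claude

*Autonomous unpublished manuscript*

## Abstract

Andoni, Indyk, Onak and Rubinfeld showed that sampling disk blocks of size $B$ saves a factor of about $\sqrt B$ for several testing problems, including isomorphism to a known graph. We show that the full factor of $B$ is attainable, up to polylogarithmic factors, for testing isomorphism of two *unknown* undirected graphs on $n$ vertices.

For constant proximity parameter, our adaptive tester reads only $\mathrm{polylog}\,n$ rows of the two adjacency matrices. In row-major order this costs $\tilde O(n/B+1)$ block accesses, which is optimal up to polylogarithmic factors. Only accesses are counted, and the internal computation takes quasi-polynomial time.

We also show that sampling cannot achieve this saving. For powers of two $B\le n$, every non-adaptive tester needs $\Omega(n/B^{3/4}+\sqrt n)$ block accesses.

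## 1 Introduction

In the external memory model, one access returns $B$ consecutive data items, so an algorithm can be at most $B$ times cheaper than in main memory. Algorithms that scan their input often attain this factor. It is much less clear whether algorithms that read a tiny part of their input can do so.

Andoni, Indyk, Onak and Rubinfeld [1] obtained a saving of about $\sqrt B$ for testing distinctness, uniformity and identity, and proved it optimal for those problems. As an application, they tested whether a graph stored in row-major order is isomorphic to a known graph, using $\tilde O(\sqrt{n/B}+1)$ accesses. They asked which other sublinear algorithms benefit from blocks.

We consider their application when both graphs are on the disk. Let $G$ and $H$ be simple undirected graphs on vertex sets $V$ and $W$ of size $n$. For a bijection $\pi:V\to W$, let
$$\mathrm{err}(\pi)=\Pr_{u,v\in V}[G(u,v)\ne H(\pi u,\pi v)].$$
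The graphs are *$\epsilon$-far* if every bijection has error at least $\epsilon$. A tester must accept isomorphic graphs and reject $\epsilon$-far graphs, each with probability at least $2/3$. A tilde hides factors polynomial in $\log n$ and $1/\epsilon$.

In main memory, Fischer and Matsliah [5] proved that $\Omega(n)$ queries are necessary and $\tilde O(n^{5/4})$ suffice. Onak and Sun [9] reduced the upper bound to $n^{1+o(1)}$. A bound on the number of entries read says nothing about their locality, however. Moreover, the standard way to align two unknown graphs is to sample vertices from both until some of them correspond. By the birthday paradox this takes about $\sqrt n$ rows, even if a whole row fits in a block. One might therefore expect $\sqrt B$ to be the limit again.

**Our Results.** That expectation is correct at $B=n$ for sampling algorithms, and wrong for adaptive ones. The lower bounds below assume that $\epsilon\le1/100$ and that $n$ and the block dimensions are powers of two.

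- **A full factor of $B$.** Isomorphism can be tested by adaptively reading $\mathrm{poly}(\log n,1/\epsilon)$ rows (Theorem 3.1). In row-major order this takes $\tilde O(n/B+1)$ accesses.
- **Sampling falls short.** For $B\le n$, non-adaptive testers need $\Omega(n/B^{3/4}+\sqrt n)$ accesses in row-major order (Theorem 4.1). At $B=n$ this is tight up to polylogarithmic factors (Theorem 2.1).
- **Optimality for every block shape.** If the matrices are stored in $B_1\times B_2$ tiles, the complexity is $\tilde\Theta(n/\max\{B_1,B_2\})$ (Theorem 4.2). Thus rows save a factor of $B$, while square tiles save only $\sqrt B$.

At $B=1$ the first result gives $\tilde O(n)$ entry queries. Its main content is that these queries fit into a few entire rows. We have not optimized the polylogarithmic factor, whose exponent is large.

**Techniques and Earlier Work.** An adjacency matrix is symmetric, so every row is also a column. Under any isomorphism, a row of $G$ therefore crosses a row of $H$ in one entry. These crossings let us check a guessed correspondence without any birthday collision.

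Wrong guesses can pass this check. They may collapse one graph onto a small part of the other, or permute rows and columns differently. There can be too many of them to inspect individually. We inspect a few at random and *compose* them. A pigeonhole argument shows that, in any sufficiently long sequence of guesses, either one is nearly an isomorphism or one is refuted by a statistic built from the others.

Labeling vertices by their adjacencies to a small core, and enumerating the core's images, comes from [5] and goes back to [7]. Chakraborty et al. [3] related isomorphism testing to transportation distance. Our products over subsets resemble the cubes of Babai and Szemerédi [2], although our maps need not be invertible. The elimination step uses the exchangeability argument behind Clarkson's algorithm [4, 6]. Theorem 4.1 uses non-isomorphic graphs with isomorphic bipartite double covers, a known phenomenon (see [8]).

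## 2 Sampling Rows: Finding a Common Core

We first record what the birthday approach of [5] gives when whole rows can be read.

**Theorem 2.1.** *There is a non-adaptive tester that reads $\tilde O(\sqrt n)$ rows.*

*Proof.* Let $\lambda=C\epsilon^{-1}\log n$ for a large constant $C$. Read each row of each graph independently with probability $\sqrt{\lambda/n}$. If $\lambda>n$, read everything instead. Abort if the number of selected rows exceeds 100 times its mean.

Consider every pair of equally long tuples of at most $2\lambda$ read vertices, one tuple from each graph. For each pair, fix a bijection $\sigma:V\to W$ that preserves adjacency patterns to the tuples, if one exists. This gives $n^{O(\lambda)}$ candidates. Since
$$\mathrm{err}(\sigma)=\Pr_{u\in V,\,w\in W}[G(u,\sigma^{-1}w)\ne H(\sigma u,w)],$$
another $O(\lambda\epsilon^{-2}\log n)$ random pairs of rows estimate all their errors within $\epsilon/4$, with probability at least $0.9$. Accept if some estimate is at most $\epsilon/2$. With accurate estimates, far graphs are rejected.

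Suppose $\pi$ is an isomorphism, and let $T$ consist of the vertices $u$ for which both $u$ and $\pi u$ were selected. Each vertex belongs to $T$ independently with probability $\lambda/n$. With probability at least $0.9$, we have $|T|\le2\lambda$, and any two rows of $G$ that agree on $T$ differ in at most $\epsilon n/8$ entries. The candidate for $(T,\pi T)$ then has error at most $\epsilon/4$. □

## 3 Testing Isomorphism

**Theorem 3.1.** *There is an adaptive algorithm that reads $\mathrm{poly}(\log n,1/\epsilon)$ rows of two undirected $n$-vertex graphs, runs in time $2^{\mathrm{poly}(\log n,1/\epsilon)}$, and with probability at least $2/3$:*

- *accepts and outputs a bijection of error less than $\epsilon$, if the graphs are isomorphic;*
- *rejects, if the graphs are $\epsilon$-far.*

*In row-major order it makes $\tilde O(n/B+1)$ block accesses.*

The last statement follows because a row occupies $O(n/B+1)$ blocks. The algorithm appears in Figure 1, after the definitions it needs.

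**Notation.** Let $X=V\sqcup W$ and $N=2n$. Define a symmetric matrix $A$ on $X\times X$ that equals $G$ on $V\times V$, equals $H$ on $W\times W$, and equals a third symbol $\bot$ elsewhere. Inside probabilities and expectations, $x$ and $y$ are independent and uniform in $X$ unless fixed. For vertices $x,z$ and maps $F,F',K:X\to X$, let
$$d(x,z)=\Pr_y[A(x,y)\ne A(z,y)],\qquad D(F,F')=\mathbb E\,d(Fx,F'x),$$
$$\Delta(F,K)=\Pr[A(Fx,y)\ne A(x,Ky)],\qquad \Delta(F)=\Delta(F,F).$$
Thus $\Delta(F,K)$ measures how far $K$ is from being an adjoint of $F$. Symmetry of $A$ and the triangle inequality give
$$D(K,K')\le D(F,F')+\Delta(F,K)+\Delta(F',K'),\tag{1}$$
$$\Delta(F')\le\Delta(F)+2D(F,F').\tag{2}$$
A *swap* is a map $X\to X$ that sends $V$ into $W$ and $W$ into $V$.

**Parameters.** Let $m(r)=\lceil8r^{-2}\ln(2N)\rceil$ and $k(r)=\lceil m(r)\log_2N\rceil+3$. For a large constant $C$, set
$$r_2=\frac{\epsilon}{36},\quad t_2=k(r_2),\quad r_1=\frac{r_2}{80t_2},\quad t_1=k(r_1),\quad t=t_1t_2,$$
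$$\theta=\frac{r_1}{32t_1^3},\quad\delta=\frac\theta9,\quad a=\lceil C\delta^{-2}\ln N\rceil.$$
The numbers $t$, $a$ and $1/\delta$ are polynomial in $\log n$ and $1/\epsilon$. We may assume $N\ge Ct/\delta^2$, since otherwise we can afford to read every row.

**Guesses.** The algorithm reads a *core* of independent uniform vertices $T_1,\dots,T_a\in X$. Let $\hat d(x,z)$ be the fraction of indices $j$ with $A(x,T_j)\ne A(z,T_j)$, and let $\hat D(F,F')=\mathbb E\,\hat d(Fx,F'x)$. A *cell* is an equivalence class of the relation $\hat d=0$.

A *guess* is a tuple $\gamma\in X^a$ in which each $\gamma_j$ lies on the side opposite to $T_j$. Define
$$\mathrm{cell}_\gamma(x)=\{z: A(z,T_j)=A(x,\gamma_j)\text{ for all }j\}.$$
If nonempty, this is a cell on the side opposite to $x$. If it is empty, replace it by a fixed cell on that side. A *realization* of $\gamma$ is a swap $\phi$ obtained by choosing each $\phi x$ independently and uniformly from $\mathrm{cell}_\gamma(x)$.

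These sets can be learned in two ways:

- Reading row $x$ determines $\mathrm{cell}_\gamma(x)$ for **all** $\gamma$.
- Reading rows $\gamma_1,\dots,\gamma_a$ determines $\mathrm{cell}_\gamma(x)$ for **all** $x$.

**Rounding.** For a swap $\phi$, let $\sigma$ be a permutation of $X$ minimizing $\hat D(\phi,\sigma)$. We can take $\sigma$ to be a swap. Indeed, every vertex that $\sigma$ keeps on its own side pays the maximum cost 1. There are equally many such vertices on the two sides, so we can exchange their images.

By integrality of the assignment problem and Kantorovich–Rubinstein duality, there is a function $\chi:X\to[0,1]$ with
$$|\chi(x)-\chi(z)|\le\hat d(x,z)\ \text{ for all }x,z,\qquad \hat D(\phi,\sigma)=\mathbb E\,\chi(\phi x)-\mathbb E\,\chi(x).\tag{3}$$
Choose $\sigma$ and $\chi$ by a fixed rule. Also let
$$v(z)=\Pr_x[A(\phi x,z)\ne A(x,\phi z)],$$
so that $\mathbb E\,v(y)=\Delta(\phi)$. We write $\sigma_i,\chi_i,v_i$ for the objects belonging to $\phi_i$.

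**Tests.** Fix a sequence of swaps $\phi_1,\phi_2,\dots$. For a set of indices $S=\{i_1<\dots<i_p\}$, let
$$\phi_S=\phi_{i_1}\circ\dots\circ\phi_{i_p},\qquad\phi_S^*=\phi_{i_p}\circ\dots\circ\phi_{i_1}.$$
Empty products are the identity. Define $\sigma_S$ and $\sigma_S^*$ in the same way. The *features* of the sequence are the following functions from $X$ to $[0,1]$:

- **(F1)** $g\circ\phi_S^*$, for all $S$, all $i$, and $g\in\{v_i,\ \chi_i,\ \chi_i\circ\phi_i\}$.
- **(F2)** $b_J(x)=\Pr_{S,y}[A(\phi_Sx,y)\ne A(x,\phi_S^*y)]$, for each interval $J$ of indices, where $S$ is a uniform subset of $J$.
- **(F3)** $x\mapsto d(\phi_Sx,\phi_{S'}x)$, for all $S,S'$.

The *tests* of the sequence are the following functions from $X^2$ to $[-1,1]$:

- **(T1)** $\ell(x,z)=h(z)-h(x)$, for each feature $h$.
- **(T2)** $\ell(x,z)=d(z,\Psi x)-d(z,\Psi^{-1}x)$, for each permutation $\Psi=\sigma_{S'}^*(\sigma_S^*)^{-1}$.

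A sequence of length $t-1$ has at most $8^t$ tests. The *score* of a map $\phi$ on $\ell$ is $\mathbb E\,\ell(x,\phi x)$. The score of a guess is the expected score of its realization. Informally, (T1) checks that a map preserves the uniform distribution, and (T2) checks that it is its own inverse.

> **ISOMORPHISM-TEST$(n,\epsilon)$**
>
> 1. Choose the core and read its rows.
> 2. For each guess $\gamma$, let $\phi_\gamma^0$ map $x$ to the first vertex of $\mathrm{cell}_\gamma(x)$. Estimate $\Delta(\phi^0_\gamma)$. Let $\Gamma$ be the set of guesses whose estimate is at most $3\delta$.
> 3. Repeat $\lceil2t(a\ln N+5)\rceil$ times, stopping if $\Gamma$ is empty:
>    - (a) Draw $t$ independent uniform guesses from $\Gamma$ and read their rows. Generate independent realizations $\phi_1,\dots,\phi_t$.
>    - (b) Estimate $\mathrm{err}(\sigma_i|_V)$ for each $i$. If an estimate is at most $\epsilon/2$, output that bijection and ACCEPT.
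>    - (c) Estimate the score of every guess in $\Gamma$ on every test of $\phi_1,\dots,\phi_{t-1}$. Discard each guess that has an estimate exceeding $5\delta$ in absolute value.
> 4. REJECT.

Figure 1: Testing isomorphism of two unknown graphs with row queries.

### 3.1 Analysis: Proof of Theorem 3.1

**Lemma 3.2.** *The algorithm can be implemented with $\mathrm{poly}(\log n,1/\epsilon)$ row reads so that, with probability at least $0.9$:*

- *$|\hat d-d|\le\delta$ on all pairs;*
- *all estimates in Steps 2 and 3(b) are within $\delta$;*
- *all estimates in Step 3(c) are within $3\delta$.*

*Proof.* The claim about $\hat d$ follows from Hoeffding's inequality and a union bound. For the rest, we describe one sample of each kind.

- *Step 2.* Read random rows $x,y$. For every $\gamma$, they determine $\phi_\gamma^0x$ and $\phi_\gamma^0y$. They also contain $A(\phi_\gamma^0x,y)$ and $A(x,\phi_\gamma^0y)$.
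- *Step 3(b).* Read a random row $u\in V$ and the row $\sigma_iu$.
- *The function $v_i$.* Read a random row $x$ and the row $\phi_ix$. This gives a sample for $v_i(z)$ for every $z$.
- *The function $b_J$.* Choose $S,y$ at random and read rows $y$ and $\phi_S^*y$. This gives a sample for $b_J(x)$ for every $x$.

Estimates of all $v_i$ and $b_J$ within $\delta$, together with $\hat d$, determine every feature pointwise within $\delta$. Hence they give an approximation $\hat\ell$ to every test within $2\delta$. A fresh random row $x$ now determines the average of $\hat\ell(x,z)$ over $z\in\mathrm{cell}_\gamma(x)$, for all tests and all guesses at once. Averaging such samples to accuracy $\delta$ estimates the scores within $3\delta$.

The entire run estimates $2^{O(a\log N+t)}$ bounded quantities. Thus $O(\delta^{-2}(a\log N+t))$ fresh samples of each kind suffice in each round. There are $O(t^2)$ kinds per round. □

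Call a run *accurate* if the conclusions of Lemma 3.2 hold. An accurate run outputs only bijections of error at most $\epsilon/2+\delta<\epsilon$, so it rejects far graphs. It remains to show that isomorphic graphs are accepted.

**Proposition 3.3.** *In an accurate run, every realization $\phi$ of a guess in $\Gamma$ has $\Delta(\phi)\le\theta$. If the graphs are isomorphic, then $\Gamma$ is never empty.*

*Proof.* Cells have $d$-diameter at most $\delta$. By (2), a realization of a retained guess has $\Delta(\phi)\le4\delta+2\delta\le\theta$.

Given an isomorphism $\pi$, let $\tau$ equal $\pi$ on $V$ and $\pi^{-1}$ on $W$. Then $\tau$ is an involution that preserves $A$ and $d$, and $\Delta(\tau)=0$. For the guess $\gamma=(\tau T_1,\dots,\tau T_a)$, the set $\mathrm{cell}_\gamma(x)$ is the cell containing $\tau x$. Hence $\Delta(\phi_\gamma^0)\le2\delta$, and $\gamma$ survives Step 2.

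A uniform vertex of the cell of a uniform vertex is uniform. So $\gamma$ has score zero on every test (T1). For every permutation $\Psi$,
$$D(\tau,\Psi)=\mathbb E\,d(x,\tau\Psi x)=D(\tau,\Psi^{-1}).$$
Its scores on (T2) are therefore at most $2\delta$ in absolute value, and it is never discarded. □

The next lemma says that there are only quasi-polynomially many essentially different maps with an approximate adjoint.

**Lemma 3.4.** *Let $0<r<1$. In any list of at least $2^{k(r)-1}$ pairs of maps $(F_i,K_i)$ with $\Delta(F_i,K_i)\le r/16$, there are indices $i\ne i'$ with $D(F_i,F_{i'})\le r$.*

*Proof.* Choose $m=m(r)$ independent uniform vertices $y_1,\dots,y_m$. Let $d_Y$ be the normalized Hamming distance between rows restricted to these columns. By Hoeffding's inequality, $d\le d_Y+r/2$ on all pairs with probability at least $15/16$.

Call $i$ good if
$$\Pr_{x,\ j\in[m]}[A(F_ix,y_j)\ne A(x,K_iy_j)]\le r/4.$$
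By Markov's inequality, each index is bad with probability at most $1/4$. So with probability at least $1/2$, at least half the indices are good. Fix $y_1,\dots,y_m$ for which both events hold.

There are at least $2^{k(r)-2}>N^m$ good indices. Two of them, $i$ and $i'$, must satisfy $K_iy_j=K_{i'}y_j$ for all $j$. Then $\mathbb E\,d_Y(F_ix,F_{i'}x)\le r/2$, which gives the claim. □

Call a sequence of swaps *coherent* if, for every $i$:

- $\Delta(\phi_i)\le\theta$, and
- $\phi_i$ has score at most $\theta$ in absolute value on every test of the sequence obtained by deleting $\phi_i$.

Any consecutive part of a coherent sequence is coherent. We show that a long coherent sequence contains a near-permutation, and that a longer one contains a near-isomorphism.

**Lemma 3.5.** *Every coherent sequence of length $t_1$ has an index $i$ with $D(\phi_i,\sigma_i)\le2r_1$.*

*Proof.* We proceed in four steps.

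*Products preserve averages.* Let $g\in\{v_i,\chi_i,\chi_i\circ\phi_i\}$ and $i\notin S$. If $j=\min S$, then $\phi_S^*=\phi_{S\setminus\{j\}}^*\phi_j$. The function $g\circ\phi^*_{S\setminus\{j\}}$ is a feature (F1) of the sequence without $\phi_j$. Removing $\phi_j$ from the product thus changes the average of $g$ by at most $\theta$. Repeating this gives
$$|\mathbb E\,g(\phi_S^*y)-\mathbb E\,g(y)|\le t_1\theta.\tag{4}$$

*Most products have adjoints.* Let $\beta_i$ be the average of $\Delta(\phi_S,\phi_S^*)$ over $S\subseteq[i]$. Then $\beta_0=0$ and $\beta_i=\mathbb E\,b_{[i]}(x)$. For uniform $S\subseteq[i-1]$, compare
$$A(\phi_S\phi_ix,\ y),\qquad A(\phi_ix,\ \phi_S^*y),\qquad A(x,\ \phi_i\phi_S^*y).$$
The first two differ with probability $\mathbb E\,b_{[i-1]}(\phi_ix)\le\beta_{i-1}+\theta$, by coherence and (F2). The last two differ with probability $\mathbb E\,v_i(\phi_S^*y)\le\theta+t_1\theta$, by (4). Half the subsets of $[i]$ contain $i$, so
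$$\beta_i\le\beta_{i-1}+\tfrac12(t_1+2)\theta\le\beta_{i-1}+t_1\theta.$$
Hence $\sum_{i\le t_1}\beta_i\le t_1^3\theta=r_1/32$. By Markov's inequality, at least half the sets $S\subseteq[t_1]$ satisfy
$$\Delta(\phi_{S\cap[i]},\phi^*_{S\cap[i]})\le r_1/16\quad\text{for all }i\le t_1.\tag{5}$$

*Common factors cancel.* Lemma 3.4 gives distinct sets $S,S'$ satisfying (5) with $D(\phi_S,\phi_{S'})\le r_1$. Let $i$ be the largest element of their symmetric difference, say $i\in S$. Put $U=S\cap[i-1]$ and $U'=S'\cap[i-1]$.

If $F,F'$ are ordered products of maps with indices below $j$, coherence and (F3) give
$$D(F,F')\le D(F\phi_j,F'\phi_j)+\theta.$$
Use this to remove the common indices $j>i$, largest first. We obtain $D(\phi_U\phi_i,\phi_{U'})\le r_1+t_1\theta$. Passing to adjoints by (1) and (5),
$$D(\phi_i\phi_U^*,\ \phi_{U'}^*)\le\tfrac98r_1+t_1\theta.\tag{6}$$

*The map $\phi_i$ is nearly a permutation.* Neither $U$ nor $U'$ contains $i$. By (3) and two applications of (4),
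$$\begin{aligned}
\hat D(\phi_i,\sigma_i)&=\mathbb E\,\chi_i(\phi_iy)-\mathbb E\,\chi_i(y)\\
&\le\mathbb E\,\chi_i(\phi_i\phi_U^*y)-\mathbb E\,\chi_i(\phi_{U'}^*y)+2t_1\theta\\
&\le\hat D(\phi_i\phi_U^*,\phi_{U'}^*)+2t_1\theta.
\end{aligned}$$
Since $|\hat d-d|\le\delta$, inequality (6) yields $D(\phi_i,\sigma_i)\le\frac98r_1+3t_1\theta+2\delta\le2r_1$. □

**Lemma 3.6.** *Every coherent sequence of length $t$ has an index $i$ with $\mathrm{err}(\sigma_i|_V)\le\epsilon/3$.*

*Proof.* Split the sequence into $t_2$ consecutive parts of length $t_1$. Lemma 3.5 gives a set $I$ of $t_2$ indices with $D(\phi_i,\sigma_i)\le2r_1$. By (2), each has $\Delta(\sigma_i)\le5r_1$.

Permutations preserve the uniform distribution. Moving factors from one argument of $A$ to the other, one at a time, therefore gives
$$\Delta(\sigma_S,\sigma_S^*)\le5r_1t_2=r_2/16\qquad\text{for all }S\subseteq I.$$
By Lemma 3.4, there are distinct $S,S'\subseteq I$ with $D(\sigma_S,\sigma_{S'})\le r_2$. Define $i,U,U'$ as in the previous proof. Common factors now cancel exactly, so (1) gives $D(\sigma_i\sigma_U^*,\sigma_{U'}^*)\le\frac98r_2$. With $\Psi=\sigma_{U'}^*(\sigma_U^*)^{-1}$, this reads
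$$D(\sigma_i,\Psi)\le\tfrac98r_2.$$
The permutation $\Psi$ is built without $\phi_i$. Coherence and (T2) give $D(\phi_i,\Psi^{-1})\le D(\phi_i,\Psi)+\theta$, and hence
$$D(\sigma_i,\Psi^{-1})\le\tfrac98r_2+5r_1.$$

Now compare
$$A(\sigma_ix,\sigma_iy),\qquad A(\sigma_ix,\Psi y),\qquad A(x,\sigma_i\Psi y),\qquad A(x,y).$$
Consecutive terms differ with probabilities $D(\sigma_i,\Psi)$, $\Delta(\sigma_i)$ and $D(\sigma_i,\Psi^{-1})$. These sum to at most $\frac94r_2+10r_1\le3r_2$. Conditioning on $x,y\in V$ costs a factor of at most four, so $\mathrm{err}(\sigma_i|_V)\le12r_2=\epsilon/3$. □

**Lemma 3.7.** *If the graphs are isomorphic, then with probability at least $2/3$ the run is accurate and accepts.*

*Proof.* Condition on an accurate history up to the start of a round. Call a guess *exposed* if its score on some test of $\phi_1,\dots,\phi_{t-1}$ exceeds $8\delta$ in absolute value. An accurate Step 3(c) discards every exposed guess. Let $\kappa$ be the expected fraction of $\Gamma$ that is exposed.

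For a fixed guess and test, the score of a realization is an average of $N$ independent variables in $[-1,1]$. So for any fixed family of at most $8^t$ tests, all scores of the realization are within $\delta$ of the guess's scores, except with probability
$$2\cdot8^te^{-\delta^2N/2}\le\frac1{4t}.$$

For each $i$, the sequence without $\phi_i$ is distributed as $\phi_1,\dots,\phi_{t-1}$ and is independent of the $i$th guess and its realization. Since $\theta=9\delta$ and $\Delta(\phi_i)\le\theta$, index $i$ violates coherence with probability at most $\kappa+1/(4t)$. The whole sequence is thus coherent with probability at least $3/4-t\kappa$.

Consequently, either $\kappa\ge1/(2t)$, or the sequence is coherent with probability at least $1/4$. By Lemma 3.6, an accurate Step 3(b) accepts whenever the sequence is coherent.

Let $Z$ equal $|\Gamma|$ until the algorithm accepts or makes an inaccurate estimate, and let $Z=0$ afterwards. In both cases above, a round multiplies the conditional expectation of $Z$ by at most $1-1/(2t)$. Initially $Z\le N^a$, so at the end $\mathbb EZ\le e^{-5}$.

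By Proposition 3.3, an accurate run that never accepts ends with $Z\ge1$. Hence the run is accurate and accepts with probability at least $0.9-e^{-5}>2/3$. □

Enumerating the guesses and tests takes time $2^{O(a\log N+t)}$, which completes the proof of Theorem 3.1.

## 4 Lower Bounds

Throughout this section $\epsilon\le1/100$, and $n$ and all block dimensions are powers of two. A tester is *non-adaptive* if it chooses all its accesses before seeing any data, as the block sampling algorithms of [1] do.

**Theorem 4.1.** *For $B\le n$, every non-adaptive tester makes $\Omega(n/B^{3/4}+\sqrt n)$ block accesses in row-major order.*

*Proof.* Changing $B$ by a constant factor, we may assume $2\le B\le n/4$. Divide the vertices into $M=n/B\ge4$ *groups* of $B$ consecutive vertices. Divide each group into $B/2$ *fibers* of size two. Write a vertex as $(i,c)$, where $i$ is its fiber and $c\in\mathbb Z_2$.

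*The instances.* For every unordered pair $\{i,j\}$ of fibers in different groups, choose independent fair bits $\xi_{ij}(0)$ and $\xi_{ij}(1)$. For $e\in\mathbb Z_2$, define
$$G_e((i,c),(j,c'))=\xi_{ij}(c+c'+e),$$
with no edges inside a group.

Choose a permutation $\pi$ of the fibers by permuting the groups uniformly and then matching the fibers of corresponding groups uniformly and independently. Choose independent fair bits $s_i$. The input is $G=G_0$ together with the copy $H$ of $G_e$ given by
$$H((\pi i,c),(\pi j,c'))=\xi_{ij}(c+c'+s_i+s_j+e).$$
For $e=0$ the graphs are isomorphic.

*For $e=1$ the graphs are far.* Fix a permutation $\psi$ of the vertices. For each of the at least $3n^2/8$ pairs $\{x,y\}$ in different groups, compare $G_0(x,y)$ with $G_1(\psi x,\psi y)$. The two entries are the same random variable only in the following cases.

- The map $\psi$ sends each of $x,y$ to the other's fiber. There are at most $n$ such pairs.
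- The map $\psi$ fixes one of $x,y$ and sends the other to its partner in its fiber. There are at most $n^2/4$ such pairs.

For large $n$, at least $n^2/10$ comparisons remain. Each involves at most two variables, and each variable occurs in at most four comparisons. We can therefore select $n^2/70$ comparisons with disjoint variables. They are mismatches independently, each with probability $1/2$.

With probability $1-e^{-\Omega(n^2)}$ there are at least $n^2/200$ mismatched unordered pairs. A union bound over the $n!$ choices of $\psi$ shows that the graphs are $1/100$-far with probability $1-o(1)$.

*When the two cases look the same.* By averaging, it suffices to consider fixed sets $R$ and $R'$ of at most $q$ accesses to $G$ and $H$. Describe an access as $(i,\beta)$, where $i$ is the fiber of its row and $\beta$ is its group of columns. We reveal both rows of the fiber on $\beta$. Accesses with $i\in\beta$ return only zeros, so we drop them.

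Fix $\pi$. Call $\{i,j\}$ *shared* if the bits $\xi_{ij}$ are seen in both graphs. All other observed pairs contribute independent uniform bits. The distribution of the view thus depends on $s$ and $e$ only through the values $s_i+s_j+e$ on shared pairs.

If the shared pairs form a bipartite graph, flipping $s_i$ on one side has the same effect on these values as flipping $e$. The views for $e=0$ and $e=1$ then have the same distribution. So the tester's advantage is at most the probability that the shared pairs do not form a bipartite graph.

A shared pair arises in one of two ways.

- *Directly:* $\pi$ maps an access in $R$ to an access in $R'$.
- *By crossing:* $R$ reads row fiber $i$ on the group of $j$, and $R'$ reads row fiber $\pi j$ on the group of $\pi i$. We then call $i$ a *source* and $j$ a *sink*.

The graph is bipartite unless there is a direct coincidence or some fiber is both a source and a sink.

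*Bounding the two bad events.* Either event requires $\pi$ to map a row fiber of $R$ to a row fiber of $R'$. This has probability at most $2q^2/n$, which proves $q=\Omega(\sqrt n)$.

For the other bound, a direct coincidence has probability at most
$$\frac{q^2}{(B/2)M(M-1)}\le\frac{4q^2}{BM^2}.$$

Next condition on the permutation of the groups. Say that $(i,\beta)\in R$ and $(j',\alpha')\in R'$ *cross* if the group of $i$ is mapped to $\alpha'$ and $\beta$ is mapped to the group of $j'$. Let $L$ be the number of crossing pairs. Over the permutation of the groups, $\mathbb EL\le q^2/(M(M-1))$.

The crossing pairs determine the sources in $G$ and the images of the sinks in $H$, regardless of the matchings inside the groups. Suppose group $\alpha$ contains $p_\alpha$ sources and its image contains $p'_\alpha$ images of sinks. Then $\sum_\alpha p_\alpha\le L$ and $\sum_\alpha p'_\alpha\le L$. The probability that some fiber of $\alpha$ is both a source and a sink is at most
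$$\min\Big\{1,\frac{p_\alpha p'_\alpha}{B/2}\Big\}\le\sqrt{\frac{p_\alpha p'_\alpha}{B/2}}\le\frac{p_\alpha+p'_\alpha}{2\sqrt{B/2}}.$$
Summing over $\alpha$ and taking expectations bounds the second event by $\mathbb EL/\sqrt{B/2}\le3q^2/(M^2\sqrt B)$.

The advantage is therefore at most $7q^2/(M^2\sqrt B)$. It must be at least $1/3-o(1)$, so $q=\Omega(MB^{1/4})=\Omega(n/B^{3/4})$. □

Finally, we show that Theorem 3.1 is optimal for every rectangular block shape. The proof combines the random graph lower bound of [5] with the replication idea of [1].

**Theorem 4.2.** *Suppose the matrices are stored in aligned $B_1\times B_2$ tiles, one per block, and let $b=\max\{B_1,B_2\}\le n$. Then $\tilde O(n/b)$ accesses suffice, and every tester needs $\Omega(n/b)$. In particular, row-major order with $B\le n$ requires $\Omega(n/B)$ accesses.*

*Proof.* By symmetry, a row can be read either horizontally or vertically, at a cost of $n/b$ accesses. Theorem 3.1 gives the upper bound.

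For the lower bound, let $p=n/b$, which we may assume is large. Let $G'$ be a uniformly random graph on $p$ vertices. Let $H'$ be either a randomly relabeled copy of $G'$ or an independent random graph. Obtain $G$ and $H$ by replacing each vertex by $b$ consecutive twins. A block access then reveals just one entry of $G'$ or $H'$.

In the independent case, Hoeffding's inequality applied to the entries $u<v$ of $G'$, with a union bound, shows that with probability $1-o(1)$,
$$\Pr_{u,v}[G'(u,v)\ne H'(\psi u,\psi'v)]\ge1/5\quad\text{for all permutations }\psi,\psi'.$$
A bijection between $G$ and $H$ induces a doubly stochastic $p\times p$ matrix. By Birkhoff's theorem, its error is an average of the probabilities above. Hence $G$ and $H$ are $1/5$-far.

Fix a deterministic adaptive algorithm that queries $q$ distinct vertex pairs of $G'$ and $H'$. Each answer string determines the queried pairs, and has probability $2^{-q}$ in the independent case. In the isomorphic case it has the same probability, conditioned on any relabeling that identifies no two of those pairs. Its overall probability is thus at least $2^{-q}\big(1-q^2/\binom p2\big)$. The advantage is at most $q^2/\binom p2$, so $q=\Omega(p)$. □

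## 5 Open Problems

We do not know whether the non-adaptive bound $n/B^{3/4}+\sqrt n$ is tight when $B$ is much smaller than $n$. It is also open whether a constant number of adaptive rounds suffices to test isomorphism with polylogarithmically many rows. Finally, our algorithm depends on every row also being a column, so directed graphs stored only by rows need a different approach.

## References

[1] A. Andoni, P. Indyk, K. Onak, and R. Rubinfeld. External sampling. In *ICALP*, pages 83–94, 2009.

[2] L. Babai and E. Szemerédi. On the complexity of matrix group problems I. In *FOCS*, 1984.

[3] S. Chakraborty, A. Ghosh, G. Mishra, and S. Sen. Interplay between graph isomorphism and earth mover's distance in the query and communication worlds. *ECCC*, TR20-135, 2020.

[4] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2), 1995.

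[5] E. Fischer and A. Matsliah. Testing graph isomorphism. *SIAM J. Comput.*, 38(1):207–225, 2008.

[6] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 25(4), 2001.

[7] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 45(4), 1998.

[8] J. Lauri, R. Mizzi, and R. Scapellato. Two-fold automorphisms of graphs. *Australas. J. Combin.*, 49, 2011.

[9] K. Onak and X. Sun. The query complexity of graph isomorphism: bypassing distribution testing lower bounds. In *STOC*, 2018.
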